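# Random Feature Models with General Convex Regularization: Precise Asymptotics from a Single Gaussian Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bosch, Panahi, Özcelikkale and Dubhashi described the solution of random features (RF) regression with a general strongly convex regularizer by a proximal problem with four scalar parameters. Their proof applies the Convex Gaussian Min-Max Theorem (CGMT) twice. We give a short proof that uses no Gaussian comparison theorem and no state evolution. We construct the feature matrix and the noise of the proximal problem together, and check that the proximal solution nearly satisfies the optimality condition of the regression problem. The two solutions are then close in Euclidean norm. The regularizer need not be separable or differentiable, and the activation need not be centered. A separate short argument gives the accompanying Gaussian replacement theorem for Lipschitz activations.

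## 1 Introduction

A model with more parameters than data points can fit its training set exactly and still predict well. Its test error often falls a second time once the interpolation threshold is passed. The RF model (Rahimi & Recht, 2007) is one of the few neural networks for which this double descent curve can be computed. Mei & Montanari (2019) did so for ridge regression, where the solution has a closed form. For other regularizers there is no such formula, and the correlation between features becomes the main obstacle.

Bosch et al. (2022) treated general strongly convex regularizers. Their main theorem, Theorem 4.2, says that the trained weights behave like a proximal operator applied to the true weights plus white Gaussian noise. The proof dualizes the loss and applies the CGMT to remove the data. It then dualizes again and applies the CGMT to remove the first-layer weights. Each round linearizes a square root and reorders minima and maxima. Since the CGMT compares optimal values, a further perturbation argument is used to reach the solution (Bosch et al., 2023).

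This paper gives a direct proof. The two theorems below carry the same numbers as their counterparts in Bosch et al. (2022).

### 1.1 Main results

- We prove Theorem 4.2 in a stronger form: the two solutions can be coupled so that their distance tends to zero. The proof, in Appendix A, rests on two observations.
  - Conditionally on the data, rather than on the weights, the features are a linear image of one matrix with i.i.d. Gaussian entries. One level of analysis therefore suffices.
  - That matrix can be written down explicitly from the martingale increments of the candidate solution and its residual. It then remains to check an optimality condition.
- We prove the Gaussian replacement result, Theorem 4.1, for the same regularizers and for Lipschitz activations. This is in Appendix B and is independent of the main proof.

## 2 Related Works

The CGMT (Thrampoulidis et al., 2014) handles correlated Gaussian features, but one application conditional on the weights leaves their covariance inside the proximal operator (Loureiro et al., 2021). The second application in Bosch et al. (2022, 2023) removes it. Ghane et al. (2027) give a recent extension of the CGMT to matrix variables. Malik & Hassibi (2026) derive the fixed point equations of approximate message passing (AMP) by assuming that the two problems in the CGMT share a solution. Our coupling realizes an approximate form of this picture. Conditioning on the data to obtain independent Gaussian features is familiar from ridge regression (Jacot et al., 2020).

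The closest methods come from AMP. Bayati & Montanari (2012) and Donoho & Montanari (2016) analyze convex estimators by producing approximate stationary points, and Gerbelot et al. (2020) treat rotationally invariant designs. This route needs a state evolution theorem, proved for non-separable maps by Berthier et al. (2020), and a proof that the iteration converges.

We borrow two ideas from that literature. Revealing a Gaussian matrix along adaptively chosen directions is due to Bolthausen (2014); our formula (10) is a rectangular relative of the constructions of Lu (2021) and Reeves (2025). Using orthogonal martingale increments as directions comes from incremental AMP (Montanari, 2019). To our knowledge, the new step is to take the Doob martingale of the desired solution itself. There are then no iterates to track and no Gram matrices to invert, and convergence is one application of the Poincaré inequality.

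Universality has been proved under various assumptions by Panahi & Hassibi (2017), Hu & Lu (2020) and Montanari & Saeed (2022). We use Lindeberg replacement with a leave-one-out Newton step, as in El Karoui (2013) and Hu & Lu (2020). Koehler & Sohn (2026) also exploit the square loss in a Lindeberg argument. Zhang et al. (2026) treat nonsmooth, non-separable penalties with the help of a Gaussian perturbation, for losses of bounded slope.

## 3 Random Features and Preliminaries

The feature matrix $X\in\mathbb R^{n\times m}$ has rows $\sigma(Wz_i/\sqrt d)$, where $W\in\mathbb R^{m\times d}$ and the $z_i\sim\mathcal N(0,I_d)$ are independent. The labels are $X\theta^*/\sqrt m+\nu$. The noise is independent of everything else and has i.i.d. centered entries with variance $\sigma_\nu^2$ and finite fourth moment. The dimensions grow at constant ratios, and $\eta=n/d$.

We condition on $\theta^*$ throughout. For a regularizer $g$, put $e=\theta-\theta^*/\sqrt m$ and $f(e)=g(e+\theta^*/\sqrt m)$. Training solves

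$$P(X)=\min_e\ \frac1{2n}\|\nu-Xe\|^2+f(e),\tag{1}$$

with minimizer $\hat e$. Constants $C$ and $\mu>0$ do not depend on $n$, and $C$ may change between lines.

**Assumption A.** The function $f:\mathbb R^m\to\mathbb R$ is $\mu$-strongly convex, and $f(0)-\min f\le C$.

The second condition fixes the scale, which Bosch et al. (2022) leave implicit. It follows from the gradient bound in Assumption A5 of their revised paper. We exclude the trivial case in which $\sigma_\nu=0$ and $0$ minimizes $f$, since then $\hat e=0$.

We write $U\approx U'$ if $\|U-U'\|\to0$ in probability, using the operator norm for matrices. A vector *has variance $s$* if its law is $\mathcal N(0,(s/n)I)$. Besides elementary convex analysis and Brouwer's theorem, we use three classical facts.

**(F1) Poincaré and Stein.** If $x$ has variance $s$, and $\phi$ is locally Lipschitz with a gradient of polynomial growth, then

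$$\operatorname{Var}\phi(x)\le\tfrac sn\,\mathbb E\|\nabla\phi(x)\|^2,\qquad \mathbb E[x\phi(x)]=\tfrac sn\,\mathbb E\nabla\phi(x).$$

In particular, for $s\le C$, norms and inner products of $C$-Lipschitz maps of $x$ with bounded second moments have variance $O(1/n)$.

**(F2) Operator norms** (Vershynin, 2012, Proposition 5.34 and Remark 5.40). A centered $C$-Lipschitz image of a standard Gaussian vector is sub-Gaussian with constant $O(1)$. A matrix with $O(n)$ i.i.d. rows of this kind, of length $O(n)$, has norm $O(\sqrt n)$ with probability tending to one.

**(F3) Marchenko & Pastur (1967).** If $Z\in\mathbb R^{n\times d}$ is standard Gaussian, the spectral distribution of $ZZ^T/d$ converges weakly in probability to a compactly supported law $\pi$. For $w>0$,

$$\int\frac{\lambda\,d\pi(\lambda)}{\lambda+w}=\frac{\mathsf m}{1+\eta\mathsf m},\qquad\text{where }\mathsf m=\int\frac{d\pi(\lambda)}{\lambda+w}.$$

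## 4 Main results

### 4.1 Universality by Gaussian Replacement

**Theorem 4.1.** *Let Assumption A hold, let $\sigma$ be Lipschitz, and fix $W$ with $\|W\|\le C\sqrt d$. Let $\tilde X$ have i.i.d. centered Gaussian rows with the same second moment matrix as the rows of $X$. Let $h:\mathbb R^m\to\mathbb R$, which may depend on $\theta^*$, satisfy $\|\nabla h\|,\|\nabla^2h\|\le C$. Then for every bounded Lipschitz $\phi$,*

$$\mathbb E\,\phi\big(P(X),h(\hat e(X))\big)-\mathbb E\,\phi\big(P(\tilde X),h(\hat e(\tilde X))\big)\to0 .$$

In particular, if one optimal value converges to a constant, so does the other. Bosch et al. (2022) do not list conditions on $\sigma$ and $W$; we claim this theorem only under those stated.

#### 4.1.1 Proof Sketch

We smooth $f$ and replace one row at a time. For the square loss, the expected cost of adding a row depends to leading order only on its second moments. Gaussian smoothing controls the Taylor remainder without separability. The full proof is in Appendix B.

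### 4.2 Gaussian Feature Matrix

The Gaussian model has covariance

$$R(W)=aa^T+\Sigma,\qquad \Sigma=\frac{\rho_1^2}{d}WW^T+\rho_2^2I.\tag{2}$$

For the RF model $a=\rho_0\mathbf 1$, and the constants $\rho_i$ are determined by the activation. We allow any deterministic $a$ and any constants with $\rho_1^2+\rho_2^2>0$. As in Bosch et al. (2022), the form (2) is a hypothesis of the theorem. The bias and variance of the prediction error at a new point are $\mathcal B(e)=\langle a,e\rangle$ and $\mathcal V(e)=e^T\Sigma e$, and the risk is $\mathcal B^2+\mathcal V+\sigma_\nu^2$.

For $\beta,q,\xi,r>0$ let

$$c_1=\frac{\beta^2\rho_1^2\xi}{2q^2r}+\frac{\beta\rho_2^2}{2q},\qquad c_2=\Big(\frac{\eta\beta^2\rho_1^2\xi^2}{q^2}+\beta^2\rho_2^2\Big)^{1/2}.$$

For $\varphi\sim\mathcal N(0,I_m)$, let $\bar e$ solve

$$\min_e\ c_1\|e\|^2+\frac{c_2}{\sqrt n}\langle\varphi,e\rangle+\frac{\beta}{2q}\langle a,e\rangle^2+f(e).\tag{3}$$

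With $M$ the expectation of this minimum, define

$$\Psi(\beta,q,\xi,r)=M+\frac12\Big(\xi r+\frac{\beta^2\xi}{\eta r}-\frac{\beta\xi^2}{q}-\frac{\beta q}{\eta}+\beta q+\frac{\beta\sigma_\nu^2}{q}-\beta^2\Big).\tag{4}$$

**Theorem 4.2.** *Let Assumption A hold and let $W$ be standard Gaussian. Given $W$, let the rows of $X$ be i.i.d. $\mathcal N(0,R(W))$. The four equations $\nabla\Psi=0$ have a solution in $(0,\infty)^4$. For any choice of solutions, $(W,X,\nu)$ and $\varphi$ can be coupled so that*

$$\hat e\approx\bar e,\qquad\mathcal B(\hat e)\approx\mathcal B(\bar e),\qquad\mathcal V(\hat e)\approx\mathcal V(\bar e).\tag{5}$$

*The 2-Wasserstein distance between the joint empirical distributions of $(\sqrt m\,\hat e,\theta^*)$ and $(\sqrt m\,\bar e,\theta^*)$ then tends to zero in probability. Moreover, for every $C$-Lipschitz $h:\mathbb R^m\to\mathbb R$,*

$$h(\hat e)\approx\mathbb Eh(\bar e),\qquad P(X)\approx\Psi,\qquad \tfrac1n\|\nu-X\hat e\|^2\approx\beta^2,\qquad \mathcal B(\hat e)^2+\mathcal V(\hat e)+\sigma_\nu^2\approx q^2.\tag{6}$$

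**Remark 4.3.** Bosch et al. (2022) obtain their system (18)–(21) by differentiating their objective (57). We read that system with its random terms averaged, as in their Remark 4.6 and their revised paper; these terms concentrate by (F1). Their problem (17) has two further variables, which only enforce a substitution for $\mathbf 1^Te$. It also has a term $-\beta\phi_0\langle a,e\rangle/\sqrt n$ with $\phi_0\sim\mathcal N(0,1)$. By (13) below, this term moves $\bar e$ and $\langle a,\bar e\rangle$ by $O_P(n^{-1/2})$, so the conclusions hold with or without it. Since $a$ is arbitrary, every normalization of the $\rho_0$ term is covered.

**Remark 4.4.** Under the coupling, $\varphi$ and $W$ are dependent. This matters for the variance. Evaluating $\mathcal V(\bar e)$ with an independent $W$ would lose the last two terms of (20).

**Remark 4.5.** The assumption $\mu>0$ is used only to bound the scalar $\chi$ in Lemma A.2, and to pass from the approximate stationarity (19) to (5). The proof therefore extends to convex $f$ whenever (15) has a solution with bounded $\chi$ and approximate stationary points lie near the minimizer. This gives a precise form of the local stability mentioned in a footnote of Bosch et al. (2022). We do not verify these two conditions for the pure $\ell_1$ penalty.

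#### 4.2.1 Proof sketch

We write $X=\omega a^T+\sqrt n\,AG$, where $A$ depends only on the data and $G$ has i.i.d. Gaussian entries. Lemma A.1 constructs $G$ so that its action on $\bar e$, and the action of its transpose on a candidate residual, are explicit. Lemmas A.2 and A.3 show that $\nabla\Psi=0$ is solvable and supplies the normalization this construction needs. Substitution shows that $\bar e$ is nearly stationary for (1), and strong convexity gives (5). The full proof is in Appendix A.

## 5 Regularized Random Features Examples

Take $a=0$ and the elastic net $g(\theta)=\lambda_1\|\theta\|^2+\lambda_2\|\theta\|_1/\sqrt m$, with $\lambda_1>0$ and $\lambda_2\ge0$. Assumption A holds if $\|\theta^*\|^2=O(m)$. This is almost surely true for i.i.d. entries with a finite second moment. Problem (3) separates, and $\bar\theta=\bar e+\theta^*/\sqrt m$ is given by

$$\sqrt m\,\bar\theta_j=\frac{\mathcal T_{\lambda_2}\big(2c_1\theta_j^*-c_2\sqrt{m/n}\,\varphi_j\big)}{2(c_1+\lambda_1)},$$

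where $\mathcal T_{\lambda_2}$ is soft thresholding at level $\lambda_2$. Ridge regression is the case $\lambda_2=0$. Theorem 4.2 applies directly, without smoothing the $\ell_1$ term.

## 6 Conclusions

The asymptotics of convex regularized RF regression follow from one explicit Gaussian coupling and the first-order optimality condition. Because the coupling compares the solutions themselves, it gives their empirical distribution, bias and variance at once.

## A Proof of Theorem 4.2

### A.1 The Coupling

**Lemma A.1.** *Let $m$ and $N$ be proportional to $n$. Let $x\in\mathbb R^m$ and $y\in\mathbb R^N$ have variances $s,t\in(0,C]$, and let $v:\mathbb R^m\to\mathbb R^m$ and $u:\mathbb R^N\to\mathbb R^N$ be $C$-Lipschitz. Put*

$$\delta_v=\tfrac1n\mathbb E\operatorname{tr}\nabla v(x),\qquad L_v=\tfrac1n\mathbb E\|\nabla v(x)\|_F^2,$$

*and define $\delta_u,L_u$ likewise. Suppose that*

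$$\mathbb E\|v(x)\|^2=t,\qquad\mathbb E\|u(y)\|^2=s,\qquad L_uL_v\le1-1/C .$$

*Then $x$, $y$ and an $N\times m$ matrix $G$ with i.i.d. $\mathcal N(0,1/n)$ entries can be coupled so that, uniformly under these hypotheses,*

$$Gv(x)\approx y+\delta_v\,u(y),\qquad G^Tu(y)\approx x+\delta_u\,v(x).\tag{7}$$

*Proof.* **The martingales.** Fix $T$. Take independent vectors $\zeta_j\in\mathbb R^m$ and $\zeta_j'\in\mathbb R^N$ of variance $1$, and let $\mathcal F_j$ be generated by the first $j$ pairs. We set

$$x=\sum_{j=1}^{T+1}\sqrt{s_j-s_{j-1}}\,\zeta_j,\qquad y=\sum_{j=1}^{T+1}\sqrt{t_j-t_{j-1}}\,\zeta_j',$$

where $s_0=t_0=0$, $s_{T+1}=s$, $t_{T+1}=t$, and for $1\le j\le T$,

$$v_j=\mathbb E[v(x)\mid\mathcal F_{j-1}],\qquad u_j=\mathbb E[u(y)\mid\mathcal F_{j-1}],\qquad t_j=\mathbb E\|v_j\|^2,\qquad s_j=\mathbb E\|u_j\|^2 .$$

This is a valid recursion. Given $\mathcal F_{j-1}$, the unrevealed part of $x$ has variance $s-s_{j-1}$ however it is later divided. Thus $v_j$ involves only $s_1,\dots,s_{j-1}$, and Jensen's inequality gives $t_{j-1}\le t_j\le t$. The same holds for $u_j$ and $s_j$.

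The Poincaré inequality for the unrevealed parts gives

$$t-t_j=\mathbb E\|v(x)-v_j\|^2\le L_v(s-s_{j-1}),\qquad s-s_j=\mathbb E\|u(y)-u_j\|^2\le L_u(t-t_{j-1}).\tag{8}$$

Both gaps therefore shrink by the factor $L_uL_v$ every two steps.

Put $v_0=0$ and $u_0=0$. Apply Gram–Schmidt to the increments $v_j-v_{j-1}$ to obtain orthonormal vectors $p_1,\dots,p_T$. If an increment adds no new direction, choose any new unit direction, measurably in $\mathcal F_{j-1}$. Obtain $p_j'$ from $u_j-u_{j-1}$ in the same way.

For $j\ge2$, condition on $\mathcal F_{j-2}$. Then $p_1,\dots,p_{j-1}$ are fixed, and $v_j-v_{j-1}$ is a centered Lipschitz function of $\zeta_{j-1}$. By (F1), its components along these vectors are $O_P(n^{-1/2})$. Unconditionally, its squared norm concentrates at its mean $t_j-t_{j-1}$. Hence

$$v_j-v_{j-1}\approx\sqrt{t_j-t_{j-1}}\,p_j,\qquad u_j-u_{j-1}\approx\sqrt{s_j-s_{j-1}}\,p_j',\tag{9}$$

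with equality for $j=1$.

**The matrix.** Let $\Pi_j$ project onto the orthogonal complement of $p_1,\dots,p_j$, and define $\Pi_j'$ likewise. Take an independent $G_0$ with i.i.d. $\mathcal N(0,1/n)$ entries and set

$$G=\sum_{j=1}^T\big(\Pi_{j-1}'\zeta_j'p_j^\top+p_j'\zeta_j^\top\Pi_j\big)+\Pi_T'G_0\Pi_T .\tag{10}$$

Given $\mathcal F_{T-1}$, all directions and all summands with $j<T$ are fixed. The remaining three terms have the joint law of the three independent blocks in

$$\Pi_{T-1}'G_0\Pi_{T-1}=\Pi_{T-1}'G_0p_Tp_T^\top+p_T'p_T'^\top G_0\Pi_T+\Pi_T'G_0\Pi_T .$$

So truncating (10) at $T-1$ instead of $T$ does not change its law. By induction, $G$ has the law of $G_0$.

**The identities.** The pair $(\zeta_j,\zeta_j')$ is independent of the first $j$ pairs of directions, so $\Pi_j\zeta_j\approx\zeta_j$ and $\Pi_{j-1}'\zeta_j'\approx\zeta_j'$. Therefore

$$G\approx G_1+\sum_{j\le T}p_j'\zeta_j^\top,\qquad G_1=\sum_{j\le T}\zeta_j'p_j^\top+\Pi_T'G_0\Pi_T .\tag{11}$$

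By (F2), $\|G_1\|\le C$ with probability tending to one, with $C$ independent of $T$. By (9), $G_1v_T\approx y-\sqrt{t-t_T}\,\zeta_{T+1}'$. By (F1), $\langle\zeta_j,v(x)\rangle\approx\delta_v\sqrt{s_j-s_{j-1}}$, so (9) also gives

$$\sum_{j\le T}p_j'\langle\zeta_j,v(x)\rangle\approx\delta_vu_T .$$

Combining these,

$$\|Gv(x)-y-\delta_vu(y)\|\le C\big(\|v(x)-v_T\|+\|u(y)-u_T\|+\sqrt{t-t_T}\big)+o_P(1).$$

By (8), the bracket is exponentially small in $T$ in mean square. Letting $T\to\infty$ slowly enough with $n$ proves the first identity. The second follows in the same way, because (11) is symmetric in the two sides. ∎

### A.2 The Scalar Equations

For $c,\kappa>0$, let $v(x)$ minimize $\frac c2\|e\|^2+\frac\kappa2\langle a,e\rangle^2-\langle x,e\rangle+f(e)$. This is problem (3) when $c=2c_1$, $\kappa=\beta/q$, and $x=-c_2\varphi/\sqrt n$, which has variance $s=c_2^2$. The optimality condition is

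$$x-cv-\kappa\langle a,v\rangle a\in\partial f(v).\tag{12}$$

For $\Delta=v(x)-v(x')$, strong convexity gives

$$(c+\mu)\|\Delta\|^2+\kappa\langle a,\Delta\rangle^2\le\langle x-x',\Delta\rangle.\tag{13}$$

For $x$ of variance $s>0$, define

$$t=\mathbb E\|v\|^2,\qquad b^2=\mathbb E\langle a,v\rangle^2,\qquad\hat\chi=\frac{\mathbb E\langle x,v\rangle}s=\frac1n\mathbb E\operatorname{tr}\nabla v .$$

Here $t>0$, since $v$ is continuous and onto. By (13), $0\le\hat\chi\le\chi_*:=m/(n\mu)$.

Write $k=\rho_1^2\lambda+\rho_2^2$. Given $\chi\ge0$ and $s>0$, define in turn

$$(\ell,\kappa,c)=\int\frac{(\lambda,1,k)}{1+\chi k}\,d\pi,\qquad (D,B,\hat s)=\int(\lambda,1,k)\,\frac{\sigma_\nu^2+b^2+tk}{(1+\chi k)^2}\,d\pi .\tag{14}$$

We will use the two equations

$$\hat\chi=\chi,\qquad\hat s=s.\tag{15}$$

Let $k_+$ be the maximum of $k$ on the support of $\pi$, and put $\vartheta=\chi_*k_+/(1+\chi_*k_+)<1$.

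**Lemma A.2.** *The system (15) has a solution. At every solution, $\chi,s,t,b^2,1/c$ and $1/\kappa$ are at most $C$.*

*Proof.* Suppose only that $\hat\chi=\chi$ and $s\le\hat s$. Then $\chi\le\chi_*$, which bounds $1/c$ and $1/\kappa$. By (14),

$$Q:=ct+\kappa(b^2+\sigma_\nu^2)=B+\chi\hat s,\qquad \chi\hat s\le\vartheta Q,\qquad\hat s\le k_+Q.\tag{16}$$

The subgradient inequality for (12), evaluated at $0$, gives

$$c\|v\|^2+\kappa\langle a,v\rangle^2\le\langle x,v\rangle+f(0)-\min f .$$

Taking expectations, $Q\le\chi s+C\le\vartheta Q+C$. Thus $Q$, $t$, $b^2$ and $\hat s$ are bounded. Choose $s_+$ larger than this bound on $\hat s$.

The function $\hat s$ extends continuously to $[0,\chi_*]\times[0,s_+]$. It is positive there, because either $\sigma_\nu>0$ or $v(0)\ne0$. Let $s_-\in(0,s_+)$ be a lower bound for it. By Brouwer's theorem, the continuous map $(\chi,s)\mapsto(\hat\chi,\min(\hat s,s_+))$ has a fixed point in $[0,\chi_*]\times[s_-,s_+]$. At that point $\hat s<s_+$ by the first paragraph, so (15) holds. ∎

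The next lemma only translates (15) into the four parameters of the theorem.

**Lemma A.3.** *Critical points of $\Psi$ correspond to solutions of (15) through (14) and*

$$\ell=\frac{\beta^2\xi}{q^2r},\qquad\kappa=\frac\beta q,\qquad D=\frac{\eta\beta^2\xi^2}{q^2},\qquad B=\beta^2 .$$

*Under this correspondence, $c=2c_1$ and $s=c_2^2$.*

*Proof.* The displayed formulas are a smooth change of coordinates on $(0,\infty)^4$. In the new coordinates, $c=2c_1=\rho_1^2\ell+\rho_2^2\kappa$ and $s=c_2^2=\rho_1^2D+\rho_2^2B$. Equation (4) becomes

$$2\Psi=2M(c,\kappa,s)+\kappa\sigma_\nu^2+DF_1+BF_2,\qquad F_1=\frac1\eta\Big(\frac1\ell-\frac1\kappa\Big),\quad F_2=\frac1\kappa-1-\frac{\kappa-\ell}{\eta\kappa^2}.$$

The envelope theorem gives $2\nabla M=(t,b^2,-\hat\chi)$. With $F=(F_1,F_2)$ and $\chi:=\hat\chi$, the critical point equations are therefore

$$F(\ell,\kappa)=\chi(\rho_1^2,\rho_2^2),\qquad (D,B)\,\nabla F=-(\rho_1^2t,\ \rho_2^2t+b^2+\sigma_\nu^2).\tag{17}$$

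For $z_1,z_2\ge0$, the equation $F(\ell,\kappa)=(z_1,z_2)$ is equivalent to

$$\ell=\frac{\kappa}{1+\eta z_1\kappa},\qquad z_1\ell+(1+z_2)\kappa=1 .$$

The first relation makes $\ell$ increasing in $\kappa$, so there is at most one positive solution. By (F3) with $w=(1+z_2)/z_1$, and by continuity at $z_1=0$, that solution is

$$(\ell,\kappa)=\int\frac{(\lambda,1)}{1+z_1\lambda+z_2}\,d\pi .$$

Thus the first half of (17) is equivalent to the first half of (14). Differentiating this inverse of $F$ gives

$$(\nabla F)^{-1}=-\int\frac{(\lambda,1)^T(\lambda,1)}{(1+\chi k)^2}\,d\pi .$$

So the second half of (17) is equivalent to the formulas for $D$ and $B$ in (14). Given those formulas, $s=\rho_1^2D+\rho_2^2B$ says exactly that $s=\hat s$. ∎

### A.3 Checking Optimality

Fix a solution of (15), so that $\bar e=v(x)$. By (13), both $v$ and $\langle a,v\rangle$ are $C$-Lipschitz. Give $b$ the sign of $\mathbb E\langle a,v\rangle$, with either sign if this mean vanishes. Then $\langle a,\bar e\rangle\approx b$ by (F1).

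Take independent standard Gaussian $\omega\in\mathbb R^n$, $Z\in\mathbb R^{n\times d}$ and $V\in\mathbb R^{n\times m}$. We may realize the features as

$$X=\omega a^T+\frac{\rho_1}{\sqrt d}ZW^T+\rho_2V=\omega a^T+\sqrt n\,AG,\qquad A=\Big[\frac{\rho_1}{\sqrt d}Z,\ \rho_2I\Big],\quad G=\frac1{\sqrt n}\begin{bmatrix}W^T\\V\end{bmatrix}.$$

Put $S=ZZ^T/d$, $K=AA^T=\rho_1^2S+\rho_2^2I$ and $H=(I+\chi K)^{-1}$. For $y\in\mathbb R^{d+n}$ of variance $t$, define the candidate residual $\psi$ and the map $u$ by

$$\psi=H\Big(\frac{\nu-b\omega}{\sqrt n}-Ay\Big),\qquad u(y)=A^T\psi .$$

The vectors $\nu$ and $\omega$ are independent of $S$ and have i.i.d. entries with finite fourth moments. By Chebyshev's inequality, their normalized quadratic and bilinear forms in bounded functions of $S$ concentrate at their means. These means are normalized traces, given by (F3) uniformly in $\chi\le\chi_*$. Hence, componentwise,

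$$\mathbb E_y\big(\psi^TS\psi,\ \|\psi\|^2,\ \|u\|^2\big)=(1+o_P(1))\,(D,B,s),\qquad\frac{\langle\omega,\psi\rangle}{\sqrt n}\approx-\kappa b.\tag{18}$$

The three quadratic quantities also concentrate over $y$, by (F1).

We now check the hypotheses of Lemma A.1. Differentiating (13) along each coordinate gives $c\|\nabla v\|_F^2\le\operatorname{tr}\nabla v$. Thus $\delta_v=\chi$ and $L_v\le\chi/c$. Since $\nabla u=-A^THA$,

$$\delta_u=-\tfrac1n\operatorname{tr}(KH)\approx-c,\qquad \chi L_u\approx\int\frac{\chi k^2}{(1+\chi k)^2}\,d\pi\le\vartheta c .$$

Therefore $L_uL_v\le\vartheta+o_P(1)$. Multiplying $u$ by a factor $1+o_P(1)$ makes $\mathbb E_y\|u\|^2=s$ exact, and this factor does not affect (7).

Apply Lemma A.1 conditionally on $(Z,\omega,\nu)$. On the event of vanishing probability where its hypotheses fail, use any coupling. The conditional laws of $G$ and $x$ do not depend on $(Z,\omega,\nu)$, so $(W,X,\nu)$ and $\varphi$ have the required laws. We obtain

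$$G\bar e\approx y+\chi A^T\psi,\qquad G^TA^T\psi\approx x-c\bar e .$$

The first identity shows that $\psi$ is indeed the residual of $\bar e$:

$$\frac{\nu-X\bar e}{\sqrt n}\approx\frac{\nu-b\omega}{\sqrt n}-Ay-\chi K\psi=\psi .$$

The second identity and (18) now give

$$\frac1nX^T(\nu-X\bar e)=\big[x-c\bar e-\kappa\langle a,\bar e\rangle a\big]+\epsilon+\epsilon_0a,\qquad\epsilon\approx0,\quad\epsilon_0\approx0.\tag{19}$$

By (12), the bracket lies in $\partial f(\bar e)$. Also $\frac1nX^T(\nu-X\hat e)\in\partial f(\hat e)$. For $\Delta=\hat e-\bar e$, strong convexity yields

$$\mu\|\Delta\|^2+\tfrac1n\|X\Delta\|^2\le\langle\epsilon,\Delta\rangle+\epsilon_0\langle a,\Delta\rangle .$$

Since $\langle a,\Delta\rangle\omega=X\Delta-\sqrt nAG\Delta$, we have

$$|\langle a,\Delta\rangle|\le O_P(1)\big(\|\Delta\|+\|X\Delta\|/\sqrt n\big).$$

It follows that $\Delta\approx0$, $X\Delta/\sqrt n\approx0$ and $\langle a,\Delta\rangle\approx0$. As $\|\Sigma\|$ and $\|\bar e\|$ are $O_P(1)$, this proves (5). Matching coordinates shows that the Wasserstein distance in the theorem is at most $\|\Delta\|$.

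### A.4 Training and Generalization Error

It remains to evaluate the quantities in (6). The claim about $h$ follows from (5) and (F1). The training loss satisfies $\frac1n\|\nu-X\hat e\|^2\approx\|\psi\|^2\approx B=\beta^2$.

By (19) and convexity, the objective (1) at $\bar e$ exceeds $P(X)$ by at most $\langle\epsilon+\epsilon_0a,\Delta\rangle\approx0$. The minimum in (3) has gradient $-v(x)$ in $x$, so it concentrates at $M$. Using (16) and (17),

$$P(X)\approx\frac B2+f(\bar e)\approx\frac B2+M+\chi s-\frac{ct+\kappa b^2}2=M+\frac{\chi s+\kappa\sigma_\nu^2}2=\Psi .$$

Finally, $W^T\bar e/\sqrt n$ consists of the first $d$ coordinates of $G\bar e\approx y+\chi u$. Restricted to these coordinates, (F1) and (18) give $\|y\|^2\approx t/\eta$, $\langle y,u\rangle\approx-\rho_1^2\ell t$ and $\|u\|^2\approx\rho_1^2D$. Hence

$$\tfrac1d\|W^T\bar e\|^2\approx t-2\eta\rho_1^2\chi\ell t+\eta\rho_1^2\chi^2D.\tag{20}$$

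Put $Y=\big(D-(2\ell/\kappa-1)B\big)/(\eta\kappa^2)$. Three of the equations (17) read

$$\eta\rho_1^2\chi=\frac1\ell-\frac1\kappa,\qquad\rho_1^2t=\frac D{\eta\ell^2}-\frac B{\eta\kappa^2},\qquad\rho_2^2t+b^2+\sigma_\nu^2=\frac B{\kappa^2}-Y .$$

Substituting the first two into (20) gives $\frac{\rho_1^2}d\|W^T\bar e\|^2\approx Y$. Adding the third shows that the risk is $\approx B/\kappa^2=q^2$. ∎

## B Proof of Theorem 4.1

Notation in this appendix is local, and $\zeta\sim\mathcal N(0,I_m)$. We first bound a Taylor remainder along a random direction.

**Lemma B.1.** *Let $\Phi:\mathbb R^m\to\mathbb R^m$ be 2-Lipschitz and put $\bar\Phi(w)=\mathbb E_\zeta\Phi(w+\zeta)$. If $w,w'$ are i.i.d. with $\|w\|\le K$, then*

$$\mathbb E\|\bar\Phi(w)-\bar\Phi(0)-\nabla\bar\Phi(0)w\|^2\le C_K\sqrt{m\,\mathbb E\langle w,w'\rangle^4}.$$

*Proof.* We may assume $\mathbb E\Phi(\zeta)=0$. Define $J:L^2(\zeta)\to\mathbb R^m$ by $Jk=\mathbb E[\Phi(\zeta)k(\zeta)]$. The Poincaré inequality gives $\|J\|\le2$, so $\|J^*J\|_{HS}\le4\sqrt m$. The remainder equals $Jk_w$, where

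$$k_w(\zeta)=\exp\big(\langle w,\zeta\rangle-\|w\|^2/2\big)-1-\langle w,\zeta\rangle .$$

By Cauchy–Schwarz,

$$\mathbb E\|Jk_w\|^2=\langle J^*J,\ \mathbb E\,k_w\otimes k_w\rangle_{HS}\le4\sqrt{m\,\mathbb E\langle k_w,k_{w'}\rangle^2}.$$

Finally, $\langle k_w,k_{w'}\rangle=\exp\langle w,w'\rangle-1-\langle w,w'\rangle$, which lies between $0$ and $C_K\langle w,w'\rangle^2$. ∎

**Reduction to values.** Write $P_f$ to display the regularizer. For small $\tau>0$, the function $f+\tau h$ satisfies Assumption A with different constants. Strong convexity and $\|\nabla h\|\le C$ give

$$0\le P_f+\tau h(\hat e)-P_{f+\tau h}\le C\tau^2 .$$

It therefore suffices to compare $\mathbb E\phi(P_f,P_{f+\tau h})$ between the two designs, for fixed $\tau$ and bounded $\phi$ with two bounded derivatives. We write the argument for one value. For the pair, apply each estimate to both regularizers and replace $\phi'$ by $\nabla\phi$.

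**Normalizing the mean.** Let $a$ be the mean of a row of $X$. Both designs have the form $\omega a^T+X_0$, where $\omega$ is either $\mathbf 1$ or standard Gaussian, and $X_0$ has rows as in (F2). In the Gaussian case this holds because the Poincaré inequality bounds the covariance of the RF rows. Comparing the objective at $\hat e$ and at $0$ gives

$$\mu\|\hat e\|^2+\tfrac1n\|X\hat e\|^2\le\tfrac1n\|\nu\|^2+C .$$

Since $\langle a,\hat e\rangle\omega=X\hat e-X_0\hat e$, we also have $\langle a,\hat e\rangle=O_P(1)$.

Substitute $(I+aa^T)^{-1/2}e$ for $e$, which leaves the optimal values unchanged. The new rows are $C$-Lipschitz images of standard Gaussians, with bounded means and matching second moments. The new $f$ is convex. The new minimizer $\hat e$ and the subgradient $p=X^T(\nu-X\hat e)/n\in\partial f(\hat e)$ both have norm $O_P(1)$.

**Smoothing.** For $0<\varepsilon<1$ let

$$f_1(e)=\min_{e'}\Big\{f(e')+\frac{\|e-e'\|^2}{2\varepsilon}\Big\}+\frac\varepsilon2\|e\|^2,\qquad f_2(e)=\mathbb Ef_1\Big(e+\frac{\varepsilon\zeta}{\sqrt n}\Big).$$

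The gradient of $f_1$ is $(2/\varepsilon)$-Lipschitz, so $0\le f_2-f_1\le\varepsilon m/n$. Moreover,

$$f(\hat e)+\langle p,e-\hat e\rangle-\tfrac\varepsilon2\|p\|^2\le f_1(e)\le f(e)+\tfrac\varepsilon2\|e\|^2 .$$

The loss is convex with gradient $-p$ at $\hat e$, so

$$|P_{f_2}-P_f|\le\varepsilon\big(\|\hat e\|^2+\|p\|^2+m/n\big).$$

We may thus fix $\varepsilon$ and work with $f_2$, which is smooth and $\varepsilon$-strongly convex. Constants may now depend on $\varepsilon$.

**Replacing a row.** Replace the rows one at a time; all estimates below are uniform in the row index $i$. Let $F$ be the current objective with sample $i$ deleted, let $e_0$ be its minimizer, and put $H=\nabla^2F(e_0)\succeq\varepsilon I$. Comparison with $0$ gives $\|e_0\|^2\le C(1+\|\nu\|^2/n)$. For either version $x$ of row $i$, define

$$r=\nu_i-\langle x,e_0\rangle,\qquad\chi_x=\frac{x^TH^{-1}x}n,\qquad\delta=\frac r{1+\chi_x}\,\frac{H^{-1}x}n .$$

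Then $\mathbb Er^4\le C$ and $\sqrt n\|\delta\|=O_P(1)$. Adding the sample raises the minimum by $I/n$, where $0\le I\le r^2/2$.

Let $\mathcal R(\delta)=\nabla F(e_0+\delta)-H\delta$. The square loss contributes nothing to $\mathcal R$. So $\sqrt n\,\mathcal R(\delta)$ is the remainder in Lemma B.1 for

$$\Phi(\zeta)=\sqrt n\,\nabla f_1(e_0+\varepsilon\zeta/\sqrt n),\qquad w=\sqrt n\,\delta/\varepsilon .$$

Condition on the other samples, and set $w$ to zero unless $|r|\le K$ and $\|x\|\le K\sqrt n$. Then $w$ is bounded, and sub-Gaussianity gives

$$\mathbb E\langle w,w'\rangle^4\le C_Kn^{-4}\,\mathbb E(x^TH^{-2}x')^4\le C_Kn^{-2}.$$

The same bound holds for $\alpha w$ with $0\le\alpha\le1$. The truncation changes $w$ with probability $O(K^{-2})$. Applying the lemma and then letting $K\to\infty$ gives

$$\sqrt n\,\mathcal R(\delta)\approx0,\qquad\sqrt n\int_0^1\|\mathcal R(\alpha\delta)\|\,d\alpha\approx0 .$$

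At $e_0+\delta$, the objective with the sample restored has gradient $\mathcal R(\delta)$ and value

$$F(e_0)+\frac{r^2}{2n(1+\chi_x)}+\int_0^1\langle\mathcal R(\alpha\delta),\delta\rangle\,d\alpha .$$

Its minimum is lower by at most $\|\mathcal R(\delta)\|^2/(2\varepsilon)$. By (F1), $\chi_x\approx\bar\chi:=\frac1n\operatorname{tr}(H^{-1}\mathbb Exx^T)$. Hence $I\approx r^2/(2+2\bar\chi)$. The convergence also holds in $L^1$, since both sides lie in $[0,r^2/2]$ and $\mathbb Er^4\le C$.

A Taylor expansion of $\phi$ now gives

$$\mathbb E\,\phi\Big(F(e_0)+\frac In\Big)=\mathbb E\,\phi(F(e_0))+\frac1n\,\mathbb E\Big[\phi'(F(e_0))\,\frac{\sigma_\nu^2+e_0^T(\mathbb Exx^T)e_0}{2(1+\bar\chi)}\Big]+o\Big(\frac1n\Big).$$

The first two terms on the right are the same for both versions of the row. Summing over the $n$ replacements and then letting $\varepsilon\to0$ and $\tau\to0$ proves the theorem. ∎
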